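\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{defi}{Definition}[section]
\newtheorem{theorem}[defi]{Theorem}
\newtheorem{prop}[defi]{Proposition}
\newtheorem{lemma}[defi]{Lemma}
\newtheorem{cor}[defi]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[defi]{Remark}
\newtheorem{ex}[defi]{Example}
\newtheorem{alg}[defi]{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ddc}{\mathrm{dd^c}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\Sp}{sp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

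\title{Sharp input bounds for the feedback rectification of generic switched linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A switched linear system is feedback rectifiable if real mode-dependent state feedback can give its subsystems a common basis of eigenvectors. We study this property for $N\ge2$ subsystems of order $n$ with $1\le m_q<n$ independent inputs. For regular systems, which include all systems outside a proper algebraic set, we characterize rectifiability with eigenvalues in any open self-conjugate region. If $\sum m_q>(N-1)(n-1)$, one assignable common eigenpair in the region suffices, provided it is real when $n$ is odd. At equality there are exactly $\prod(n-m_q)$ complex eigenpairs, and below it there are none. We deduce the exact dimensions in which almost every system is rectifiable, with or without a stability requirement. For Gaussian descriptor systems with $N$ fixed, $n$ even and $\min_q(n-m_q)/\sqrt n\to\infty$, a total of $(N-1)(n-1)$ inputs already permits a stabilizing rectification with probability tending to one.
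\end{abstract}

\section{Introduction}

A switched linear system moves between finitely many linear subsystems according to a switching signal. It can be unstable although each subsystem is stable, so a feedback design for arbitrary switching has to coordinate the closed loops \cite{Lib03}. One way to do this is to give them a common basis of eigenvectors. This is called feedback rectification. After rectification, stability under arbitrary switching depends on the eigenvalues alone.

The eigenvectors that feedback can assign to a single system were described by Moore \cite{Moo76}. For switched systems, common eigenvectors are assigned one after another in \cite{HBF11} to reach a common triangular form. Sufficient conditions for such a form to be generically attainable are given in \cite{HB13,Hai16}. For $N$ subsystems of order $n$ with $m_q$ inputs, a central condition in this line of work is $\sum m_q>(N-1)n$. It provides a common eigenvector for every choice of eigenvalues.

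Honecker, Gernandt, Wulff, Trunk and Reger \cite{HGWTR24} introduced feedback rectifiable pairs. For two subsystems they describe the common eigenvectors over a dense set $\Omega$ of eigenvalue pairs by a polynomial matrix. Their main theorem decides rectifiability over $\Omega\cap\R^2$ by the rank of the coefficients of this matrix, and for stabilization they require $m_1+m_2\ge n+1$. If $m_1+m_2\le n$, the polynomial matrix is zero for almost all systems, so any rectification must use eigenvalues that the theorem does not cover. More recently, \cite{SGHW26} treats any number of subsystems from data, with an exact test for prescribed eigenvalues and a nonlinear program for free ones. Approximate rectification is studied in \cite{GSHW26}.

We leave the eigenvalues free in an open region, exclude none of them, and allow any number of subsystems. The decisive quantity turns out to be
\begin{equation}\label{eq:delta}
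\delta:=m_1+\dots+m_N-(N-1)(n-1).
\end{equation}
It is elementary that for $\delta\ge N-1$ the closed-loop matrices can generically be made equal. Our results reach down to $\delta=0$ and show that generically no smaller value is possible.

Section~\ref{sec:prelim} states the problem. Section~\ref{sec:regular} introduces regular families and shows that almost all families are regular, in all dimensions. In Section~\ref{sec:char}, Proposition~\ref{prop:piece} extends the criterion of \cite{HGWTR24} to irreducible self-conjugate varieties of eigenpairs. Proposition~\ref{prop:koszul} shows that for regular families with $\delta\ge0$ the rank condition holds automatically. This leads to Theorem~\ref{thm:main}, which characterizes rectifiability of regular families over every open self-conjugate region. For $\delta\ge1$ only one eigenpair has to be found. Theorem~\ref{thm:generic} lists exactly the dimensions in which almost all families are rectifiable. For two subsystems and unrestricted eigenvalues they are
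\[
m_1+m_2\ge n,\qquad\text{or}\qquad m_1+m_2=n-1\ \text{ with $m_1m_2$ even.}
\]
The bound $m_1+m_2\ge n+1$ is shown to be exactly the condition under which almost all systems can be stabilized by rectification. It is not necessary for an individual system, as the example in Section~\ref{sec:construction} illustrates. Section~\ref{sec:random} shows that in a Gaussian model with $N$ fixed, $n$ even and all $n-m_q$ much larger than $\sqrt n$, stabilization by rectification succeeds with high probability as soon as $\delta\ge0$.

Notation: $\PP^{n-1}$ is complex projective space, $[v]$ is the point spanned by $v\ne0$, and $\PP^1=\C\cup\{\infty\}$. The open left half-plane is $\C_-$, and $e_j$ is the $j$-th unit vector. A set is \emph{self-conjugate} if it is invariant under complex conjugation of all coordinates. For $D\subseteq\C^N$ we put $D_\R:=D\cap\R^N$. A statement holds for \emph{almost all} elements of a vector space if it holds outside the zero set of a nonzero polynomial.

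\section{Preliminaries and problem definition}\label{sec:prelim}

\subsection{Problem definition}

Let $n,N\ge2$ and $\cQ=\{1,\dots,N\}$. A \emph{family} consists of pairs $(A_q,B_q)\in\R^{n\times n}\times\R^{n\times m_q}$, $q\in\cQ$, with $\rk B_q=m_q$ and $1\le m_q<n$. Redundant inputs and fully actuated subsystems have no influence on rectifiability and are therefore left out. With a piecewise constant switching signal $\sigma$ and the feedback $u=F_{\sigma(t)}x$, the closed loop is
\begin{equation}\label{eq:cl}
\dot x=(A_{\sigma(t)}+B_{\sigma(t)}F_{\sigma(t)})x.
\end{equation}

\begin{defi}
A family is \emph{feedback rectifiable over $D\subseteq\C^N$} if there are real matrices $F_q$ and an invertible $V\in\C^{n\times n}$ such that all matrices $V^{-1}(A_q+B_qF_q)V$ are diagonal and, for each $i$, the tuple of their $i$-th diagonal entries lies in $D$. With upper triangular in place of diagonal, it is \emph{feedback triangularizable over $D$}.
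\end{defi}

For $N=2$ the first notion is \cite[Definition~3.1]{HGWTR24}. We ask which families have these properties, and for which dimensions almost all families have them. Throughout we write
\begin{equation}\label{eq:k}
k_q:=n-m_q,\qquad K:=\sum_qk_q,\qquad d:=\prod_qk_q,
\end{equation}
so that \eqref{eq:delta} becomes
\begin{equation}\label{eq:delta2}
\delta=n-1+N-K=n-1-\sum_q(k_q-1).
\end{equation}

\subsection{Preliminary results}

Simultaneously triangularizable Hurwitz matrices have a common quadratic Lyapunov function, see \cite{Lib03}. Hence feedback triangularizability over $\C_-^N$ yields a closed loop \eqref{eq:cl} that is asymptotically stable under arbitrary switching.

Choose $C_q\in\R^{k_q\times n}$ with $\ker C_q=\im B_q$, and put $H_q:=C_qA_q$. Then $(\lambda_qI-A_q)v\in\im B_q$ holds for all $q$ if and only if $R(\lambda)v=0$, where
\[
R(\lambda):=\begin{bmatrix}\lambda_1C_1-H_1\\ \vdots\\ \lambda_NC_N-H_N\end{bmatrix}\in\C^{K\times n}.
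\]
This matrix also appears in \cite{SGHW26}. We put
\[
\Sigma:=\{\lambda\in\C^N:\rk R(\lambda)<n\}
\]
and call $([v],\lambda)\in\PP^{n-1}\times\C^N$ an \emph{eigenpair} if $R(\lambda)v=0$. An eigenpair is \emph{real} if conjugation fixes it. Every real $\lambda\in\Sigma$ belongs to a real eigenpair. Eigenpairs are \emph{independent} if their vectors are linearly independent. The following is a form of Moore's result \cite{Moo76}; see also \cite[Corollary~11]{SGHW26}.

\begin{lemma}\label{lem:moore}
A family is feedback rectifiable over $D$ if and only if there is a self-conjugate set of $n$ independent eigenpairs with eigenvalue tuples in $D$. For odd $n$ one of these eigenpairs is real.
\end{lemma}
\begin{proof}
Given such a set, collect the vectors in $V$ and the eigenvalues of subsystem $q$ in a diagonal matrix $\Lambda_q$. By self-conjugacy, $V\Lambda_qV^{-1}$ is real. The columns of $V\Lambda_q-A_qV$ lie in $\im B_q$, so
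\begin{equation}\label{eq:F}
F_q=(B_q^\top B_q)^{-1}B_q^\top(V\Lambda_qV^{-1}-A_q)
\end{equation}
is real and gives $A_q+B_qF_q=V\Lambda_qV^{-1}$. Conversely, conjugation permutes the joint eigenspaces of real, simultaneously diagonalizable matrices. Choose real bases in those that it fixes and conjugate bases in the others. Finally, an involution of a set of odd size has a fixed point.
\end{proof}

Our point of departure is the following result.

\begin{theorem}[{\cite[Proposition~4.3 and Theorem~4.5]{HGWTR24}}]\label{thm:source}
Let $N=2$. There are a dense set $\Omega\subseteq\C^2$, with $\Omega_\R$ dense in $\R^2$, and a real polynomial matrix $P(\lambda)=\sum P_{kl}\lambda_1^k\lambda_2^l$ with $\im P(\lambda)=\ker R(\lambda)$ on $\Omega$. The family is feedback rectifiable over $\Omega_\R$ if and only if the columns of the matrices $P_{kl}$ span $\R^n$.
\end{theorem}

\section{Regular families of pairs}\label{sec:regular}

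In this section we consider all eigenpairs at once, including those with infinite eigenvalues. Write $\lambda_q=s_q/t_q\in\PP^1$, let $X:=\PP^{n-1}\times(\PP^1)^N$, and let $Z\subseteq X$ be the solution set of the $K$ equations
\begin{equation}\label{eq:Z}
(s_qC_q-t_qH_q)v=0,\qquad q\in\cQ.
\end{equation}
Then $\delta=\dim X-K$. The eigenpairs are the \emph{finite} points of $Z$, that is, those with all $t_q\ne0$. For $Y\subseteq Z$ let $Y_D$ be the set of points of $Y$ with $\lambda\in D$, and let $\Sp(Y)\subseteq\C^n$ be the span of the vectors occurring in $Y$.

It is convenient to regard the \emph{tuple} $(C_q,H_q)_{q\in\cQ}$ as a free parameter in $\cT=\C^{2nK}$. For tuples we allow all integers $n,N,k_q\ge1$ and define $\delta$ by \eqref{eq:delta2}. The next lemma will be used without further mention.

\begin{lemma}\label{lem:transfer}
If a statement about $Z$ holds for almost all real tuples, then it holds for almost all families of the corresponding dimensions. If it holds on a nonempty open set of real tuples, then it holds on a nonempty open set of families.
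\end{lemma}
\begin{proof}
Almost every tuple can be written uniquely as $C_q=G_q[\,I\ \ Y_q\,]$, $H_q=G_qL_q$ with $G_q$ invertible. Up to invertible row operations, \eqref{eq:Z} depends only on $(Y_q,L_q)_q$. Hence the statement holds for almost all $(Y_q,L_q)_q$, respectively on a nonempty open set of them. Almost every $B_q$ has the form $\left[\begin{smallmatrix}-Y_q\\ I\end{smallmatrix}\right]T_q$ with $T_q$ invertible, and then $L_q=[\,I\ \ Y_q\,]A_q$. This map from families to $(Y_q,L_q)_q$ is rational and surjective. Taking preimages proves both claims.
\end{proof}

A point of $Z$ is \emph{simple} if the Jacobian of \eqref{eq:Z} in an affine chart has rank $K$ there. For a finite point this means
\[
\rk\begin{bmatrix}R(\lambda)&\diag(C_1v,\dots,C_Nv)\end{bmatrix}=K.
\]
Near a simple point, $Z$ is a complex manifold of dimension $\delta$.

\begin{defi}\label{def:regular}
A tuple or a family is \emph{regular} if
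\begin{itemize}
\item[\rm(i)] every point of $Z$ is simple;
\item[\rm(ii)] in the case $\delta=0$, all points of $Z$ are finite, and any $n$ or fewer distinct points are independent.
\end{itemize}
\end{defi}

We use the multihomogeneous B\'ezout theorem \cite{MS87} in the following form. Consider $\dim X$ equations on $X$. Attach the form $h+\tau_q$ to an equation that is bilinear in $v$ and $(s_q,t_q)$, and the form $\tau_q$ to an equation that is linear in $(s_q,t_q)$ alone. The number of isolated solutions is at most the coefficient of $h^{n-1}\tau_1\cdots\tau_N$ in the product of these forms. Equality holds if all solutions are simple.

\begin{prop}\label{prop:generic}
Almost all complex tuples, and hence almost all real tuples and almost all families, are regular. For a regular tuple, $Z$ is empty if $\delta<0$ and has exactly $d$ points if $\delta=0$.
\end{prop}
\begin{proof}
If $\delta<0$, no point can be simple. If $\delta=0$, the B\'ezout coefficient of $\prod(h+\tau_q)^{k_q}$ is $d$. This proves the second assertion.

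For fixed $z\in X$, each equation in \eqref{eq:Z} is a nonzero linear condition on its own row of $[\,C_q\ \ H_q\,]$. The set $\mathcal W\subseteq\cT\times X$ of solutions is therefore a vector bundle over $X$ of total dimension $\dim\cT+\delta$. The critical points of the projection $\mathcal W\to\cT$ are exactly the non-simple solutions. By generic smoothness \cite[III.10.7]{Har77}, almost all tuples satisfy (i).

Now let $\delta=0$. The part of $\mathcal W$ where some $t_q$ vanishes has dimension $\dim\cT-1$. So for almost all tuples $Z$ consists of finitely many finite points. Suppose that such a $Z$ contains a minimal dependent set of distinct points $([v_i],\lambda^{(i)})$, $i=1,\dots,r$, with $2\le r\le n$. Let $\cM$ be the set of all $q$ with $\lambda_q^{(1)}=\dots=\lambda_q^{(r)}$.

We claim that $k_q\ge2$ for some $q\notin\cM$. First, $[v_1]\neq[v_2]$. Otherwise $\lambda_q^{(1)}\ne\lambda_q^{(2)}$ for some $q$, hence $C_qv_1=H_qv_1=0$, and $Z$ would be infinite. If the claim fails, every nonzero $v$ in the span of $v_1,v_2$ occurs in $Z$: for $q\in\cM$ use the common eigenvalue, and for $q\notin\cM$ solve the single equation for $\lambda_q\in\PP^1$. Again $Z$ would be infinite.

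Fix $r$ and a set $\cM$ as in the claim. The possible configurations of $r$ points depend on at most
\[
(r-1)(n-1)+(r-2)+rN-(r-1)|\cM|
\]
parameters. The linear relation among the $v_i$ is unique up to scaling and has no zero coefficient. Hence the vectors $(\lambda_q^{(i)}v_i,-v_i)\in\C^{2n}$ have rank $r-1$ for $q\in\cM$ and rank $r$ otherwise. A configuration thus imposes $rK-\sum_{q\in\cM}k_q$ independent linear conditions on the tuple. Since $\delta=0$, the number of parameters minus the number of conditions equals
\[
(r-2)(1-|\cM|)-\sum_{q\notin\cM}(k_q-1).
\]
For $\cM=\emptyset$ this is $r-1-n<0$. For $\cM\ne\emptyset$ it is negative by the claim. So the tuples admitting such a configuration lie in a proper algebraic subset of $\cT$, which proves (ii) for almost all tuples.
\end{proof}

The following tuples will provide open sets with prescribed behaviour.

\begin{ex}\label{ex:model}
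Let $\delta\ge0$. By \eqref{eq:delta2} we may name the $n$ coordinates of $v$ as $x_0$, $x_{q,j}$ for $q\in\cQ$ and $1\le j<k_q$, and $y_1,\dots,y_\delta$. Let $p_q$ be a real monic polynomial of degree $k_q$ with simple roots. Let $S_q$ be its companion matrix, whose eigenvector for a root $\mu$ is $(1,\mu,\dots,\mu^{k_q-1})^\top$. Put
\[
C_qv=(x_0,x_{q,1},\dots,x_{q,k_q-1})^\top,\qquad H_q=S_qC_q.
\]
The points of $Z$ in the chart $x_0=1$ are given by
\begin{equation}\label{eq:model}
p_q(\lambda_q)=0,\qquad x_{q,j}=\lambda_q^j,\qquad y\ \text{arbitrary}.
\end{equation}
They are simple because the roots are. If $\delta=0$ there are no other points, since $x_0=0$ forces $C_qv=0$ for all $q$.

The vectors in \eqref{eq:model} span $\C^n$. Indeed, a linear form vanishing on them cannot involve $y$, so it gives a relation $c+\sum_qf_q(\lambda_q)=0$ with $\deg f_q<k_q$ and $f_q(0)=0$. Each $f_q$ is then constant on the $k_q$ roots of $p_q$. Hence $f_q=0$ and $c=0$.
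\end{ex}

\section{Characterization of feedback rectifiability}\label{sec:char}

We first extend Theorem~\ref{thm:source} to irreducible varieties of eigenpairs. Regularity is not needed for this step.

\begin{prop}\label{prop:piece}
Consider any family, an irreducible self-conjugate closed subvariety $Y\subseteq Z$, and an open self-conjugate set $D\subseteq\C^N$.
\begin{itemize}
\item[\rm(a)] $Y_D$ contains a self-conjugate set of $n$ independent eigenpairs if and only if $\Sp(Y)=\C^n$, $Y_D\ne\emptyset$ and, for odd $n$, $Y_D$ contains a real point.
\item[\rm(b)] Suppose that $Y_D$ contains a real smooth point of $Y$. Then $Y_D$ contains $n$ independent real eigenpairs if and only if $\Sp(Y)=\C^n$.
\end{itemize}
\end{prop}
\begin{proof}
The conditions are clearly necessary. Let $\Sp(Y)=\C^n$. Every nonempty subset of $Y$ that is open in the Euclidean topology is Zariski dense in $Y$. So no nonzero linear form in $v$ vanishes on such a subset.

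(a) Let $W\subset\C^n$ be a self-conjugate subspace of codimension at least two. Choose linearly independent $\alpha,\beta\in\R^n$ that annihilate $W$. Let $U\subseteq Y_D$ be a nonempty connected open set of smooth points of $Y$ on which $\beta^\top v\ne0$. The holomorphic function $\alpha^\top v/\beta^\top v$ is not constant on $U$, so it takes a non-real value. At such a point
\[
(\alpha^\top v)(\beta^\top\bar v)-(\alpha^\top\bar v)(\beta^\top v)\ne0,
\]
and $v,\bar v$ are linearly independent modulo $W$. Start with $W=\{0\}$ if $n$ is even, and with the line of a real point of $Y_D$ if $n$ is odd. Adding conjugate pairs in this way gives the required set.

(b) The variety $Y$ is defined by real polynomials. By the implicit function theorem, near the given point it has a holomorphic parameterization that maps real parameters to real points. A linear form that vanishes on these real points vanishes on a neighbourhood in $Y$, and so it is zero. Hence the vectors of the real points of $Y_D$ contain a basis.
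\end{proof}

\begin{remark}
Let $N=2$ and $P\ne0$ in Theorem~\ref{thm:source}, and let $Y$ be the closure of the set of points $([P(\lambda)c],\lambda)$ with $P(\lambda)c\neq0$. Then $Y$ is irreducible, its real points are Zariski dense, and $\Sp(Y)$ is spanned by the columns of the $P_{kl}$. For this $Y$, the condition in (b) is the rank condition of Theorem~\ref{thm:source}.
\end{remark}

For regular families with $\delta\geq1$ we can take $Y=Z$, and the rank condition need not be checked. The proof uses the standard method of computing cohomology from a Koszul resolution.

\begin{prop}\label{prop:koszul}
Consider a family for which all points of $Z$ are simple. If $\delta\ge0$, then $\Sp(Z)=\C^n$. If $\delta\ge1$, then $Z$ is also irreducible.
\end{prop}
\begin{proof}
Write $\cO(a,\mathbf b)$ for the line bundle on $X$ of degree $a$ in $v$ and degree $b_q$ in $(s_q,t_q)$. The equations \eqref{eq:Z} form a section of $\mathcal E=\bigoplus_q\cO(1,e_q)^{\oplus k_q}$. As all zeros are simple, they generate the ideal sheaf $\mathcal I_Z$ of the smooth variety $Z$ and form a regular sequence at each of its points. Hence the Koszul complex
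\[
0\to\Lambda^K\mathcal E^*\to\dots\to\Lambda^2\mathcal E^*\to\mathcal E^*\to\mathcal I_Z\to0
\]
is exact \cite[III.7.10A]{Har77}. Let $a\in\{0,1\}$ with $a+\delta\ge1$. We show that
\begin{equation}\label{eq:vanish}
H^{1-a}\big(X,\mathcal I_Z(a,0)\big)=0.
\end{equation}
Splitting the complex into short exact sequences, we see that it suffices to prove $H^{j-a}(X,(\Lambda^j\mathcal E^*)(a,0))=0$ for $j=1,\dots,K$. This bundle is a direct sum of bundles $\cO(a-j,-\mathbf j)$ with $0\le j_q\le k_q$ and $\sum j_q=j$.

A line bundle of degree zero on a projective space has cohomology only in degree zero. One of negative degree has cohomology only in the top degree, and $\cO(-1)$ on $\PP^1$ has none \cite[III.5.1]{Har77}. Suppose that $H^{j-a}(X,\cO(a-j,-\mathbf j))\ne0$. By the K\"unneth formula no $j_q$ equals $1$. Thus $j\ge2$ and $a-j<0$. The K\"unneth formula now gives $j-a=n-1+\ell$, where $\ell$ is the number of nonzero $j_q$. It follows that
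\[
n-1+a=\sum_{j_q>0}(j_q-1)\le\sum_q(k_q-1)=n-1-\delta.
\]
This contradicts $a+\delta\ge1$ and proves \eqref{eq:vanish}.

For $a=1$, \eqref{eq:vanish} says that no nonzero linear form in $v$ vanishes on $Z$. So $Z\neq\emptyset$ and $\Sp(Z)=\C^n$. For $a=0$ it says that $\C=H^0(X,\cO_X)\to H^0(Z,\cO_Z)$ is surjective. Then $Z$ is connected and, being smooth, irreducible.
\end{proof}

We can now state the first main result.

\begin{theorem}\label{thm:main}
Consider a regular family and an open self-conjugate set $D\subseteq\C^N$.
\begin{itemize}
\item[\rm(a)] If $\delta<0$, then $\Sigma=\emptyset$ and the family is not feedback rectifiable over any set.
\item[\rm(b)] If $\delta=0$, then $\Sigma$ has exactly $d$ points. The feedbacks $(F_q)_{q\in\cQ}$ that rectify the family over $\C^N$ correspond bijectively to the self-conjugate $n$-element subsets of $\Sigma$. The family is feedback rectifiable over $D_\R$ if and only if $|\Sigma\cap D_\R|\ge n$. It is feedback rectifiable over $D$ if and only if $|\Sigma\cap D|\ge n$ and, for odd $n$, $\Sigma\cap D_\R\ne\emptyset$.
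\item[\rm(c)] If $\delta\ge1$, the family is feedback rectifiable over $D_\R$ if and only if
\begin{equation}\label{eq:one}
\rk R(\lambda)<n
\end{equation}
for some $\lambda\in D_\R$. It is feedback rectifiable over $D$ if and only if \eqref{eq:one} holds for some $\lambda\in D$ when $n$ is even, and for some $\lambda\in D_\R$ when $n$ is odd.
\end{itemize}
\end{theorem}
\begin{proof}
Assertion (a) follows from Proposition~\ref{prop:generic}.

(b) The set $Z$ has $d$ points, all of them finite. So $\ker R(\lambda)$ is one-dimensional for each $\lambda\in\Sigma$, and $Z\to\Sigma$ is a bijection. By Definition~\ref{def:regular}~(ii) and Lemma~\ref{lem:moore}, each self-conjugate $n$-element subset of $\Sigma$ is the joint spectrum of a rectified closed loop, and each rectified closed loop arises in this way. The subset determines the closed-loop matrices, and these determine the $F_q$ because the $B_q$ are injective. A self-conjugate set with at least $n$ elements has a self-conjugate subset with exactly $n$ elements, unless $n$ is odd and no element is real. To see this, take as many conjugate pairs as fit and fill up with real elements.

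(c) Necessity follows from Lemma~\ref{lem:moore}. By Proposition~\ref{prop:koszul}, $Z$ is smooth and irreducible with $\Sp(Z)=\C^n$. Sufficiency follows from Proposition~\ref{prop:piece} with $Y=Z$ and Lemma~\ref{lem:moore}.
\end{proof}

\begin{remark}
Regularity cannot be omitted. In \cite[Example~5.6]{HGWTR24} the equations are $\lambda_1v_3=v_4=\lambda_2v_3$ for $v\in\C^4$. Here $\Sigma=\C^2$, but the family is not feedback rectifiable over $\{\lambda_1\ne\lambda_2\}$.
\end{remark}

The distinction between even and odd $n$ disappears if a triangular form is enough.

\begin{cor}\label{cor:triang}
Consider a regular family of controllable pairs and an open self-conjugate set $D$ with $D_\R\ne\emptyset$. If $\delta\ge1$, the family is feedback triangularizable over $D$ if and only if $\Sigma\cap D\ne\emptyset$. If $\delta=0$, the condition $|\Sigma\cap D|\ge n$ is sufficient.
\end{cor}
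\begin{proof}
The first column of a triangularizing matrix is a common eigenvector. So $\Sigma\cap D\ne\emptyset$ is necessary, for any family. For even $n$, sufficiency follows from Theorem~\ref{thm:main}.

Let $n$ be odd. The proof of Proposition~\ref{prop:piece}~(a), started from $W=\{0\}$, or that of Theorem~\ref{thm:main}~(b), gives a self-conjugate set of $n-1$ independent eigenpairs in $Z_D$. Their vectors span a hyperplane $W=\ker\alpha^\top$ with $\alpha$ real. Define $F_q$ on $W$ so that these eigenpairs are assigned. We have $A_qW\subseteq W+\im B_q$, so controllability implies $\alpha^\top B_q\ne0$. Choose $w\in\R^n$ with $\alpha^\top w=1$ and $\lambda\in D_\R$. Then choose a real vector $F_qw$ with $\alpha^\top(A_q+B_qF_q)w=\lambda_q$. The resulting $F_q$ are real, and the $n-1$ eigenvectors followed by $w$ form a triangularizing basis.
\end{proof}

It remains to decide when a suitable point of $\Sigma$ exists for almost all families. Real points are obtained from an odd count of complex ones, an idea used by Brockett and Byrnes for pole placement by output feedback \cite{BB81}.

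\begin{lemma}\label{lem:slice}
Let $\cM\subseteq\cQ$.
\begin{itemize}
\item[\rm(a)] Let $\delta\ge|\cM|$ and $\gamma\in\R$. For almost all families there is $\lambda\in\Sigma$ with $\lambda_q=\gamma$ for all $q\in\cM$. If $k_q$ is odd for all $q\notin\cM$, then $\lambda$ can be chosen real.
\item[\rm(b)] Let $\delta<|\cM|$. For $q\in\cM$ let $\Theta_q\subset\C$ be closed, and let $p_q$ be a real monic polynomial of degree $k_q$ without roots in $\Theta_q$. On a nonempty open set of families there is no $\lambda\in\Sigma$ with $\lambda_q\in\Theta_q$ for all $q\in\cM$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Put $n'=1+\sum_{q\notin\cM}(k_q-1)$. Let $L$ be the matrix with block rows $\gamma C_q-H_q$, $q\in\cM$. By \eqref{eq:delta2}, its number of columns exceeds its number of rows by $n'+\delta-|\cM|\ge n'$. This proves the claim if $\cM=\cQ$.

Otherwise, Cramer's rule gives an $n\times n'$ matrix $U$ that depends polynomially on $L$, satisfies $LU=0$, and has rank $n'$ for almost all $L$. The tuple $(C_qU,H_qU)_{q\notin\cM}$ has $\delta=0$. It depends polynomially on the original tuple, and every tuple of its size occurs. By Proposition~\ref{prop:generic}, for almost all real original tuples it has exactly $\prod_{q\notin\cM}k_q$ eigenpairs. If this number is odd, one of them is real. Multiplying the vector by $U$ and setting $\lambda_q=\gamma$ for $q\in\cM$ gives the required eigenpair.

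(b) Now \eqref{eq:delta2} gives $n\le\sum_{q\in\cM}k_q+\sum_{q\notin\cM}(k_q-1)$. So there is an injective real linear map $v\mapsto(v^{(q)})_{q\in\cQ}$, where $v^{(q)}$ has $k_q$ entries for $q\in\cM$ and $k_q-1$ entries otherwise. With the companion matrix $S_q$ of $p_q$, put
\begin{align*}
C_qv&=v^{(q)},& H_qv&=S_qv^{(q)}&&\text{for }q\in\cM,\\
C_qv&=\begin{bmatrix}v^{(q)}\\0\end{bmatrix},& H_qv&=\begin{bmatrix}0\\v^{(q)}\end{bmatrix}&&\text{for }q\notin\cM.
\end{align*}
The $q$-th block of \eqref{eq:Z} forces $v^{(q)}=0$ if $q\notin\cM$, and also if $q\in\cM$ and $\lambda_q\in\Theta_q\cup\{\infty\}$. Hence $Z$ does not meet the compact set of points of $X$ with $\lambda_q\in\Theta_q\cup\{\infty\}$ for all $q\in\cM$. This remains true for all nearby tuples.
\end{proof}

For the second main result, let $G\subset\C$ be an open self-conjugate set that contains a real point and whose closure omits a real point. Examples are $\C_-$ and the open unit disc. We require the subsystems in a set $\cJ\subseteq\cQ$ to have their eigenvalues in $G$, and put
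\[
D:=\{\lambda\in\C^N:\lambda_q\in G\text{ for }q\in\cJ\},\qquad
\cJ^+:=\cJ\cup\{q:n-m_q\text{ is even}\}.
\]

\begin{theorem}\label{thm:generic}
Fix $n,N\ge2$ and $1\le m_q<n$, and let $D$, $\cJ$, $\cJ^+$ be as above.
\begin{itemize}
\item[\rm(a)] Almost all families are feedback rectifiable over $D$ if and only if
\[
\delta\ge\begin{cases}|\cJ|&\text{for even }n,\\ |\cJ^+|&\text{for odd }n.\end{cases}
\]
\item[\rm(b)] Almost all families are feedback rectifiable over $D_\R$ if and only if $\delta\ge\max\{1,|\cJ^+|\}$.
\item[\rm(c)] Almost all families are feedback triangularizable over $D$ if and only if $\delta\ge|\cJ|$.
\item[\rm(d)] Each of these three properties holds on a nonempty open set of families if $\delta\ge0$, and fails for almost all families if $\delta<0$.
\end{itemize}
\end{theorem}
\begin{proof}
We begin with sufficiency in (a)--(c). Almost all families are regular and consist of controllable pairs. If $\delta\ge1$, apply Lemma~\ref{lem:slice}~(a) with $\gamma\in G\cap\R$. For almost all families it gives a point of $\Sigma\cap D$ if $\delta\ge|\cJ|$, and a point of $\Sigma\cap D_\R$ if $\delta\ge|\cJ^+|$. Theorem~\ref{thm:main}~(c) and Corollary~\ref{cor:triang} then apply. If $\delta=0$, only (a) and (c) are concerned, and the hypothesis gives $D=\C^N$. We have $|\Sigma|=d\ge1+\sum(k_q-1)=n$. For odd $n$, the hypothesis in (a) makes $d$ odd, so $\Sigma$ has a real point. Now Theorem~\ref{thm:main}~(b) and Corollary~\ref{cor:triang} apply.

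For necessity, choose $\gamma'\in\R$ outside the closure of $G$. For $q\in\cJ$ let $\Theta_q$ be this closure and $p_q(\mu)=(\mu-\gamma')^{k_q}$. For $q\in\cJ^+\setminus\cJ$ let $\Theta_q=\R$ and $p_q(\mu)=(\mu^2+1)^{k_q/2}$. If $\delta<|\cJ|$, Lemma~\ref{lem:slice}~(b) gives an open set of families with $\Sigma\cap D=\emptyset$. These have none of the three properties. If $\delta<|\cJ^+|$, it gives an open set with $\Sigma\cap D_\R=\emptyset$. By Lemma~\ref{lem:moore} these families are not rectifiable over $D_\R$, nor over $D$ when $n$ is odd.

The remaining case is (b) with $\delta=0$ and $\cJ^+=\emptyset$. All $k_q$ are then odd, and we take Example~\ref{ex:model} with exactly one real root for each $p_q$. All $d$ points of $Z$ are simple and exactly one is real. By the implicit function theorem and the compactness of $X$, nearby real tuples have $d$ nearby points and no others. At most one of them is real, while $n\ge2$ are needed.

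To prove (d) for $\delta\ge0$, take Example~\ref{ex:model} with all roots in $G\cap\R$. Among the points \eqref{eq:model} with real $y$ there are $n$ independent ones. They are simple, so by the implicit function theorem every nearby real tuple has $n$ independent real eigenpairs in $Z_D$. For $\delta<0$, Proposition~\ref{prop:generic} gives $\Sigma=\emptyset$ for almost all families.
\end{proof}

\begin{cor}\label{cor:two}
Almost all families are feedback rectifiable over $\C_-^N$ if and only if $\sum m_q\ge(N-1)n+1$. For $N=2$, almost all families are feedback rectifiable over $\C^2$ if and only if $m_1+m_2\ge n$, or $m_1+m_2=n-1$ and $m_1m_2$ is even.
\end{cor}
\begin{proof}
The first claim is Theorem~\ref{thm:generic}~(a) with $\cJ=\cQ$. For the second, take $\cJ=\emptyset$ and note that $\delta=m_1+m_2-n+1$. If $n$ is even, the condition is $\delta\ge0$, and $\delta=0$ makes $m_1m_2$ even. If $n$ is odd, $|\cJ^+|$ is the number of odd $m_q$. It equals $1$ for $\delta=1$, and $0$ or $2$ for $\delta=0$.
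\end{proof}

In the same way, Theorem~\ref{thm:generic}~(c) shows that the structural condition $\sum m_q>(N-1)n$ of \cite{HBF11,HB13} is necessary if almost all families are to be stabilized by triangularization.

\section{Construction of the rectifying feedback}\label{sec:construction}

The selections in the proof of Proposition~\ref{prop:piece} can be made in an arbitrarily small neighbourhood of one eigenpair and its conjugate. This gives the following procedure.

\begin{alg}\label{alg}
Let the family be regular and feedback rectifiable over an open self-conjugate set $D$.
\begin{itemize}
\setlength{\itemindent}{2em}
\item[\bfseries Step 1] Compute $C_q$, $H_q$ and $\delta$.
\item[\bfseries Step 2] If $\delta=0$, compute the $d$ solutions of \eqref{eq:Z}, select any self-conjugate set of $n$ of them in $Z_D$, and go to Step~5.
\item[\bfseries Step 3] If $\delta\ge1$, find one eigenpair $z\in Z_D$, which has to be real if $n$ is odd.
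\item[\bfseries Step 4] If $z$ is real, select $n$ independent real eigenpairs in $Z_D$ near $z$. Otherwise select $n/2$ eigenpairs in $Z_D$ near $z$ that are independent together with their conjugates.
\item[\bfseries Step 5] Compute the matrices $F_q$ from \eqref{eq:F}.
\end{itemize}
If $D\subseteq\C_-^N$, then $\|V^{-1}x\|^2$ is a common Lyapunov function for \eqref{eq:cl}.
\end{alg}

\begin{ex}\label{ex:three}
Let $n=3$ and $m_1=m_2=1$, so that $\delta=0$ and $d=4$. Consider
\[
A_1=\begin{bmatrix}0&1&0\\0&0&1\\0&0&0\end{bmatrix},\quad B_1=e_3,\qquad
A_2=\begin{bmatrix}a&0&1\\0&0&0\\c&b&0\end{bmatrix},\quad B_2=e_2.
\]
The first subsystem forces $v=(1,\lambda_1,\lambda_1^2)^\top$, or $v=e_3$ when $\lambda_1=\infty$. The second subsystem excludes $v=e_3$ and then gives
\[
\lambda_2=\lambda_1^2+a,\qquad \lambda_1^4+a\lambda_1^2-b\lambda_1-c=0.
\]
The family is regular whenever this quartic has simple roots, since any three of the vectors form a Vandermonde matrix. In Theorem~\ref{thm:source} we have $P=0$.

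For $(a,b,c)=(-25,60,36)$ both subsystems are unstable, and
\[
\Sigma=\{(-1,-24),\ (-2,-21),\ (-3,-16),\ (6,11)\}.
\]
By Theorem~\ref{thm:main}~(b) there are exactly four rectifying feedbacks. Exactly one of them stabilizes, namely
\[
F_1=\begin{bmatrix}-6&-11&-6\end{bmatrix},\qquad F_2=\begin{bmatrix}-6&-36&-6\end{bmatrix}.
\]
One checks directly that $A_2+B_2F_2=(A_1+B_1F_1)^2-25I$. As the eigenpairs are simple, all nearby families can also be stabilized by rectification. They have two inputs in total, whereas the bound $m_1+m_2\ge n+1$ asks for four.

For $(a,b,c)=(0,1,-1)$ the quartic $\lambda_1^4-\lambda_1+1$ has four distinct non-real roots. The assignable common eigenvectors span $\C^3$, but the family is not feedback rectifiable. Thus the necessary span condition of \cite[Proposition~3.3~(b)]{HGWTR24} is not sufficient, even for $D=\C^2$; compare \cite[Remark~3.4]{HGWTR24}.
\end{ex}

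\section{A note on random systems}\label{sec:random}

For $0\le\delta<N$, the proof of Theorem~\ref{thm:generic} shows that stabilization by rectification succeeds on one open set and fails on another. We now estimate the probability of success for random descriptor systems $E_q\dot x=\tilde A_qx+\tilde B_qu$.

\begin{theorem}\label{thm:random}
Let all entries of $E_q,\tilde A_q\in\R^{n\times n}$ and $\tilde B_q\in\R^{n\times m_q}$, $q\in\cQ$, be independent standard Gaussian variables. Put $A_q=E_q^{-1}\tilde A_q$, $B_q=E_q^{-1}\tilde B_q$ and $\kappa=\min_q(n-m_q)$. There is a constant $c_N$, depending only on $N$, with the following property. If $\delta\ge0$, then with probability at least
\[
1-c_N\,\frac{n}{\kappa^2}
\]
the family is feedback triangularizable over $\C_-^N$ and, if $n$ is even, feedback rectifiable over $\C_-^N$. If $\delta<0$, both properties have probability zero.
\end{theorem}

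For example, if $(N-1)(n-1)$ inputs are shared as evenly as possible, then $\kappa\ge n/N-1$ and the probability of failure is $O(1/n)$ for fixed $N$.

The proof counts eigenpairs with the Poincar\'e--Lelong formula, following the approach to random zeros in \cite{SZ99,Shi08}. Put $\ddc=\frac{i}{\pi}\partial\bar\partial$, and let $\omega$ be the unitarily invariant area form of total mass one on $\PP^1$. For a regular tuple with $\delta=0$ and a smooth real function $\phi$ on $(\PP^1)^N$, put
\[
\Xi(\phi):=\sum_{\lambda\in\Sigma}\phi(\lambda).
\]

\begin{lemma}\label{lem:row}
Let $\delta=0$ and $k_q\ge2$ for all $q$. Let the $K$ rows of the matrices $[\,C_q\ \ H_q\,]$ be independent, each a standard real or a standard complex Gaussian vector, and let $\xi^\top$ be one of them. Almost surely the other rows define a compact Riemann surface $\Gamma\subset X$ on which each $\lambda_q$ has degree at most $d/k_q$. Moreover,
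\begin{equation}\label{eq:row}
\big(\E_\xi|\Xi(\phi)-b|^2\big)^{1/2}\le c_0\int_\Gamma|\ddc\phi|,
\end{equation}
where $c_0$ is an absolute constant and $b$ depends only on $\phi$ and the other rows.
\end{lemma}
\begin{proof}
A proper algebraic set has probability zero under each of these laws. So the full tuple, and the tuple without $\xi$, are almost surely regular. The latter has $\delta=1$ and defines a smooth curve $\Gamma$. Let $k_r'\le k_r$ be its row numbers. Adding an equation $\lambda_q=\text{const}$, the B\'ezout theorem bounds the degree of $\lambda_q$ on $\Gamma$ by $\prod_{r\ne q}k_r'\le d/k_q$.

Suppose that $\xi$ belongs to subsystem $p$. For $z\in X$ let $w(z)\in\C^{2n}$ be a unit vector in the direction of $(s_pv,-t_pv)$. The row $\xi$ defines a section of $\cO(1,e_p)$ with Hermitian norm $|\xi^\top w(z)|$. Its zeros on $\Gamma$ are simple and are the points of $Z$. The Poincar\'e--Lelong formula \cite[Chapter~3]{GH78} gives
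\[
\Xi(\phi)=\int_\Gamma\phi\,\theta+\int_\Gamma\log|\xi^\top w(z)|\;\ddc\phi,
\]
where the Chern form $\theta$ of the metric does not depend on $\xi$. Let $b$ be the first integral. For every unit vector $w$ we have $\E|\xi^\top w|^2=1$, and the real or the imaginary part of $\xi^\top w$ is a centred Gaussian variable of variance at least $1/2$. Hence $\E(\log|\xi^\top w|)^2\le c_0^2$ with an absolute constant $c_0$. Minkowski's integral inequality yields \eqref{eq:row}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
The law of the family has a density. So almost surely the family is regular and its pairs are controllable. This settles the case $\delta<0$.

Choose $U_q$, depending only on $\tilde B_q$, with orthonormal rows and $\ker U_q=\im\tilde B_q$. We may take $C_q=U_qE_q$ and $H_q=U_q\tilde A_q$. All entries of these matrices are independent standard real Gaussian variables. By enlarging $c_N$ we may assume that $n\le2^{-N-2}\kappa^2$. Then $\kappa\ge2$ and $n\le2^{-N-2}d$. By Theorem~\ref{thm:main} and Corollary~\ref{cor:triang} it suffices to prove
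\begin{equation}\label{eq:goal}
\Pr\big(|\Sigma\cap\C_-^N|<2^{-N-2}d\big)\le c_N\,n/\kappa^2.
\end{equation}
Deleting the last $\delta$ columns of all $C_q$ and $H_q$ can only shrink $\Sigma$. It leaves a Gaussian tuple with $\delta=0$ and the same $k_q$. From now on we work with this tuple. Note that $K\le Nn$.

\emph{Step 1: the mean distribution of one eigenvalue.} Define a probability measure $\nu_q$ on $\PP^1$ by $\int\psi\,\mathrm d\nu_q=d^{-1}\E\,\Xi(\psi\circ\lambda_q)$ for smooth $\psi$. Replace the $k_q$ rows of subsystem $q$ by complex Gaussian rows, one at a time. By Lemma~\ref{lem:row}, each replacement changes $\E\,\Xi(\psi\circ\lambda_q)$ by at most $2c_0(d/k_q)\int_{\PP^1}|\ddc\psi|$. After the last one, the law of the equations is invariant under unitary changes of $(s_q,t_q)$, so the expectation equals $d\int\psi\,\omega$. Therefore
\begin{equation}\label{eq:nu}
\int\psi\,\mathrm d\nu_q\le\int_{\PP^1}\psi\,\omega+2c_0\int_{\PP^1}|\ddc\psi|.
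\end{equation}
Use the coordinate $\zeta=(\lambda_q-i)/(\lambda_q+i)=e^{\rho+i\vartheta}$, in which $\C_-$ is given by $0<\vartheta<\pi$. Let $\chi:\R\to[0,1]$ be smooth, equal to $0$ on $[-1,1]$ and to $1$ outside $(-2,2)$. For $\psi=\chi(\rho/M)$ we have $\int|\ddc\psi|=M^{-1}\int|\chi''|$, and $\int\psi\,\omega\to0$ as $M\to\infty$. By \eqref{eq:nu} there is an $M$, depending only on $N$, with $\nu_q(|\rho|>2M)\le1/(4N)$.

\emph{Step 2: the expected number of stable eigenpairs.} Consider the compact set
\[
\Delta=\Big\{|\rho|\le2M,\ \ \frac{\pi}{8N}\le\vartheta\le\pi-\frac{\pi}{8N}\Big\}\subset\C_-.
\]
Let $-\Delta$ be its image under $\lambda_q\mapsto-\lambda_q$, which acts as $(\rho,\vartheta)\mapsto(-\rho,-\vartheta)$. The real Gaussian law is invariant under real rotations of $(s_q,t_q)$, so $\nu_q$ is invariant under shifts of $\vartheta$. The angles omitted by $\Delta\cup(-\Delta)$ make up the fraction $1/(4N)$ of the circle. With Step~1 we get $\nu_q(\Delta\cup(-\Delta))\ge1-1/(2N)$.

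By a union bound, the expected number of points of $\Sigma$ in $(\Delta\cup(-\Delta))^N$ is at least $d/2$. Replacing $H_q$ by $-H_q$ preserves the law and changes only the sign of $\lambda_q$. Hence $\E|\Sigma\cap\Delta^N|\ge2^{-N-1}d$. Fix a smooth $\phi$ with values in $[0,1]$ that equals $1$ on $\Delta^N$ and has compact support in $\C_-^N$. It depends only on $N$, and
\[
\Xi(\phi)\le|\Sigma\cap\C_-^N|,\qquad \E\,\Xi(\phi)\ge2^{-N-1}d.
\]

\emph{Step 3: the variance.} There is a constant $c_\phi$ with $\pm\ddc\phi\le c_\phi\sum_q\lambda_q^*\omega$. So every curve in Lemma~\ref{lem:row} satisfies $\int_\Gamma|\ddc\phi|\le c_\phi Nd/\kappa$. By the Efron--Stein inequality \cite[Theorem~3.1]{BLM13}, the variance of a function of independent rows is at most the sum of its expected conditional variances with respect to the single rows. With \eqref{eq:row} this gives
\[
\Var\Xi(\phi)\le K\,(c_0c_\phi Nd/\kappa)^2.
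\]
Chebyshev's inequality now bounds the probability in \eqref{eq:goal} by $4^{N+2}(c_0c_\phi N)^2K/\kappa^2$. Since $K\le Nn$, the proof is complete.
\end{proof}

\section{Conclusion}

For regular families with any number of subsystems, we have characterized feedback rectifiability over all open self-conjugate eigenvalue regions. With more than $(N-1)(n-1)$ inputs the coefficient test of \cite{HGWTR24} can be replaced by the search for one eigenpair, which must be real in odd dimension. With exactly this many inputs the rectifying feedbacks form a finite list, and with fewer there are none. From this we obtained the exact dimensions for generic rectification and triangularization, with a stability requirement on any subset of the subsystems.

For non-regular families, Proposition~\ref{prop:piece} applies to each self-conjugate component of $Z$, but it does not cover designs that combine several components. In the Gaussian descriptor model with odd $n$, Theorem~\ref{thm:random} gives stabilization through a triangular form only. Whether a stabilizing rectification also exists with high probability in that case remains open.

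\end{document}
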